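# Sharp worst-case costs of knowledge distillation in federated split learning

Claude

*Autonomous unpublished manuscript*

Federated split learning can avoid returning gradients to a smart meter by training the meter's feature extractor through a small auxiliary regressor. Distilling the server's forecast into this regressor has been proposed as a way to keep the two objectives aligned. Here, we ask what this term does to the server's own accuracy. For a meter that is linear in its parameters and a server that responds optimally, we determine the exact worst-case ratio of the server's long-run loss to the loss the meter attains alone, under squared, pinball, and binary cross-entropy losses. For a 95% quantile, the ratio is unbounded once the distillation weight reaches 1/19 of the label weight. For cross-entropy, it is unbounded at every positive weight. For monotone 1-Lipschitz single-index loads, equal weights raise the exact worst-case squared error from 1/9 to 1/5 of the index variance, whereas opposite weights make it zero. For smooth, nondegenerate nonlinear networks with a nearly correct auxiliary model, the leading-order squared error is nondecreasing in the distillation weight.

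Split learning lets a device with little memory train a large model by placing most of its layers on a server [1, 2]. Ordinarily, the device must wait for the server's gradient before it can update its own layers. Local-loss methods remove this wait by attaching an auxiliary predictor to the device-side layers [3, 4]. The features are then trained for the auxiliary predictor, although the server's model is the one that is deployed.

Li, Qin, Poor, and Wang [5] address this mismatch in smart meter load forecasting through knowledge distillation [6]. Let $y$ be the load, $y_s$ the forecast of the main model that runs through the server, and $y_c$ the auxiliary forecast. Their meter minimizes

$$\ell_c=\mu\,\ell(y,y_c)+\gamma\,\ell(y_s,y_c), \tag{1}$$

where $\ell$ is the squared loss or, for probabilistic forecasts, the pinball loss. Related terms are used in classification [7, 8]. The arrangement is circular, because the teacher sees only the features that its student produces.

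Existing guarantees do not describe the effect of this loop on accuracy. The analyses in refs. 3–5 treat stationarity of the two objectives separately. FSL-SAGE [9] bounds end-to-end stationarity up to a gradient estimation error, using an auxiliary model that the server periodically realigns. Other studies document the cost of local objectives and modify or abandon them [10, 11]. Negative weights on an agreement term are known to be useful in regression ensembles [12] and in ridge self-distillation [13], where the teacher's input does not depend on the student. To our knowledge, no sharp accuracy bound in terms of $\gamma$ is known for (1).

This paper studies two questions: "Can distillation leave the server less accurate than the meter alone?" and "Does a larger $\gamma$ bring the features closer to those the server needs?". We answer the first exactly for a linear meter and an ideal server. We answer the second negatively in two settings: in the worst case over monotone single-index loads, and instance by instance, to leading order, for nearly correct auxiliary models. Our upper bounds use the standard regret argument for gradient descent [14], in the manner of price-of-anarchy bounds [15], and hold whether or not training converges. We match them by constructing stable equilibria of the training process.

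## Results

### Overall framework

The meter uploads features $h$, from which both forecasts are computed. The server returns no gradient, so $y_s$ is held constant when (1) is differentiated. The meter therefore backpropagates the signal $R=-\partial\ell_c/\partial y_c$. Throughout, we take $\mu>0$ and $\gamma\ge-\mu$, and write $\rho=1+\gamma/\mu$.

For the squared loss,

$$R=(\mu+\gamma)(y-y_c)-\gamma\,(y-y_s). \tag{2}$$

The first term is ordinary local training with a rescaled step. The second is the main model's residual, and it enters with a minus sign. End-to-end training would add this residual, multiplied by the server's slope. When the two predictors have similar slopes, a positive $\gamma$ thus pushes the extractor against the end-to-end update.

### Performance evaluation

We first take a meter whose forecast is linear in its trainable parameters and an ideal server, which makes the best possible use of $h$. We define the *harm factor* $\Gamma$ as the worst-case ratio of the main model's long-run loss to the best loss of the meter alone. A weight with $\Gamma=1$ guarantees that collaboration does no harm.

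**Table 1 | Exact harm factor for a linear meter and an ideal server (Theorem 1)**

| Loss | Distillation weight | Harm factor $\Gamma$ |
|---|---|---|
| Squared | $-\mu\le\gamma\le\mu$ | $1$ |
| Squared | $\gamma>\mu$ | $(\mu+\gamma)^2/(4\mu\gamma)$ |
| Pinball | $-\mu<\gamma\le0$ | $(\mu-\omega\gamma)/(\mu+\gamma)$ |
| Pinball | $0\le\gamma<\mu/\omega$ | $(\mu+\gamma)/(\mu-\omega\gamma)$ |
| Pinball | $\gamma=-\mu$ or $\gamma\ge\mu/\omega$ | $\infty$ |
| Cross-entropy | $-\mu\le\gamma\le0$ | $1$ |
| Cross-entropy | $\gamma>0$ | $\infty$ |

For quantile level $\tau$, $\omega=\max\{\tau/(1-\tau),(1-\tau)/\tau\}$.

The table shows that a weight cannot safely be carried from one loss to another. Equal weights have harm factor one for point forecasts and an unbounded harm factor at every quantile level. Under cross-entropy, every positive weight admits linearly separable data on which training settles arbitrarily close to chance performance. Without distillation, the long-run loss on the same data is zero.

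### Model effectiveness

A harmless weight may still degrade the features. Suppose that the expected load is a nondecreasing 1-Lipschitz function of a linear index $u$, so that the main model can represent it exactly. Least squares recovers the index direction for elliptical inputs but is biased in general [16]. For $-\mu\le\gamma\le3\mu$, Theorem 2 shows that the worst-case long-run squared error is exactly

$$\frac{\mu+\gamma}{9\mu+\gamma}\,\operatorname{Var}(u). \tag{3}$$

The coefficient is $1/9$ without distillation and $1/5$ with equal weights. It vanishes only at $\gamma=-\mu$.

Theorem 3 finds the same ordering on individual instances, with nonlinear extractors and parametric servers, when the auxiliary model is nearly correct. If local training falls short of the end-to-end optimum at leading order, every positive $\gamma$ strictly widens the gap. The gap closes as $\gamma$ decreases to $-\mu$.

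### Impact on protocol design

At $\gamma=-\mu$, equation (2) tells the meter to backpropagate the main model's residual through the auxiliary regressor. For a general loss, the corresponding rule is $R=-\partial\ell(y,y_s)/\partial y_s$, which we call *residual feedback*. It needs no additional message, since the meter in ref. 5 already computes this derivative.

The rule itself is not new. It is a form of direct feedback alignment [17], and with a linear meter and an isotonic server it is the Isotron [18, 19]. In the setting of Table 1, it has harm factor one for all three losses. For the pinball loss it differs from every choice of $\gamma$, so reversing the sign in (1) is not enough.

## Discussion

In the settings studied here, distilling from the server does not deliver objective consistency. For point forecasts, $\gamma\le\mu$ prevents harm, and $\gamma=-\mu$ removes the single-index error floor. For quantile forecasts, no nonzero weight is safe in the worst case. For binary decisions, no positive weight is safe.

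The results have several limits. First, Theorems 1 and 2 assume a linear meter and an ideal server. Their extremal distributions are specially constructed, and we prove only local attraction to the bad equilibria. Second, Theorem 3 is perturbative. Third, we treat one meter, or a cluster whose gradients are averaged at every step. We do not treat asynchronous aggregation, temperature scaling, or distillation in the reverse direction.

Li et al. [5] report that distillation improved accuracy on their datasets. Our theorems do not contradict that observation. Finite samples, limited training time, or a large difference between the two predictors could each account for it. We have run no experiments, and a comparison with residual feedback on meter hardware would be a natural next step.

## Methods

### Collaborative model training

We consider three losses.

- The squared loss is $\ell(y,z)=\frac12(y-z)^2$, with the signal (2).
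- The pinball loss at level $\tau\in(0,1)$ is $\ell(y,z)=\psi(y-z)(y-z)$, where $\psi(a)=\tau-\mathbf 1\{a<0\}$. Its signal is $R=\mu\psi(y-y_c)+\gamma\psi(y_s-y_c)$.
- The cross-entropy loss is $\ell(y,z)=\log(1+e^z)-yz$ for $y\in\{0,1\}$. Forecasts are logits, and the teacher supplies the soft label $\sigma(y_s)$, where $\sigma$ is the logistic function. Its signal is $R=\mu(y-\sigma(y_c))+\gamma(\sigma(y_s)-\sigma(y_c))$.

For a forecast $z$, let $\mathcal L(z)=\mathbb E\,\ell(y,z)$.

**Assumption 1.** (Linear meter): $y_c=\mathbf w^\top x$, where $x$ is a fixed feature vector with a constant coordinate. Both $x$ and $y$ have finite second moments. For each $\mathbf w$, the upload $h$ is a function of $x$ that determines $y_c$.

**Assumption 2.** (Ideal server): At each step, $y_s$ minimizes $\mathcal L$ among functions of $h$. Thus it is the conditional mean, a conditional quantile, or the conditional log-odds, which may be infinite.

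**Assumption 3.** (Stochastic updates): From a fixed $\mathbf w_1$, the meter sets $\mathbf w_{t+1}=\mathbf w_t+\eta_t\hat g_t$, where $\hat g_t$ averages $Rx$ over a fresh independent batch and $\sup_t\mathbb E\|\hat g_t\|^2<\infty$. The deterministic steps $\eta_t>0$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

The *long-run value* of a nonnegative quantity $Z(\mathbf w)$ is

$$\limsup_{T\to\infty}\ \frac{\sum_{t\le T}\eta_t\,\mathbb E Z(\mathbf w_t)}{\sum_{t\le T}\eta_t}.$$

### Worst-case analysis

Let $\mathcal L^*=\inf_{\mathbf w}\mathcal L(\mathbf w^\top x)$. The harm factor $\Gamma$ is the least constant such that the long-run value of $\mathcal L(y_s)$ is at most $\Gamma\mathcal L^*$ whenever Assumptions 1–3 hold. It is infinite if no such constant exists.

**Theorem 1.** (Harm factor): Under Assumptions 1–3, $\Gamma$ is given by Table 1. For cross-entropy and each $\gamma>0$, there are linearly separable distributions and runs with long-run loss arbitrarily close to $\log2$. Residual feedback has $\Gamma=1$ for all three losses, provided that pinball ties $y=y_s$ are resolved so that $\mathbb E[R\mid h]=0$.

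The condition on ties is automatic when $y$ has a density given $x$. The proof is provided in Supplementary Proofs 1–3.

**Theorem 2.** (Single-index error): Let Assumptions 1–3 hold with the squared loss. Suppose that $\mathbb E[y\mid x]=g(u)$, where $u=\mathbf w_*^\top x$ is nonconstant and the difference quotients of $g$ lie in $[\alpha,1]$, with $0\le\alpha<1$. Let $\bar E$ be the long-run value of $\mathbb E(g(u)-y_s)^2$. If $0\le\rho\le4/(1-\alpha)$, then

$$\sup\frac{\bar E}{\operatorname{Var}(u)}=\frac{\rho}{\rho+K},\qquad K=\frac{8(1+\alpha)}{(1-\alpha)^2}, \tag{4}$$

where the supremum is over all such distributions and runs. For larger $\rho$, the right-hand side remains a lower bound.

Setting $\alpha=0$ gives (3). The proof is provided in Supplementary Proof 4.

### Analysis of nonlinear networks

We now drop Assumptions 1–3 and use the squared loss. Let $h=f_e(\mathbf w_e,x)$, $y_c=f_a(\mathbf w_a,h)$, and $y_s=f_p(\mathbf w_p,h)$, where $f_p$ combines the feature processor and the main regressor. An *equilibrium* is a parameter value at which

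$$\mathbb E[R\,\nabla_{\mathbf w_e,\mathbf w_a}y_c]=0,\qquad \mathbb E[(y-y_s)\nabla_{\mathbf w_p}y_s]=0. \tag{5}$$

Fix a base value of the parameters. Let $\mathcal T_e,\mathcal T_a\subset L^2$ be the spans of the derivatives of $y_c$ with respect to $\mathbf w_e$ and $\mathbf w_a$ at this value. Let $\mathcal T_p$ be the span of the derivatives of $y_s$ with respect to $\mathbf w_p$.

**Assumption 4.** (Nested smooth models): The input is bounded and the three maps are $C^2$. At the base value, $f_a$ and $f_p$ agree as functions of $h$, and $\mathcal T_a\subset\mathcal T_p$. The derivatives of $y_c$ with respect to $(\mathbf w_e,\mathbf w_a)$ are linearly independent in $L^2$, as are those of $y_s$ with respect to $\mathbf w_p$.

**Theorem 3.** (Monotonicity in the weight): Let Assumption 4 hold, let $y_0$ be the common base forecast, and suppose that $\mathbb E[y\mid x]=y_0+\varepsilon v(x)$ with $v\in L^2$. For each $\rho>0$ and all sufficiently small $\varepsilon$, there is a unique equilibrium near the base value. It satisfies $\mathbb E(\mathbb E[y\mid x]-y_s)^2=\varepsilon^2\mathcal E(\rho)+o(\varepsilon^2)$, where

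$$\mathcal E(\rho)=\operatorname{dist}(v,\mathcal T_e+\mathcal T_p)^2+\sum_j(1-k_j)\left(\frac{\rho\, b_j}{1-k_j+\rho k_j}\right)^2 \tag{6}$$

for finitely many numbers $k_j\in[0,1]$ and $b_j$ that do not depend on $\rho$. The sum is either identically zero or strictly increasing in $\rho$, and it tends to zero as $\rho\downarrow0$.

The first term in (6) is the end-to-end optimum of the linearized main model. The proof and an example are provided in Supplementary Proof 5.

## Supplementary information

By rescaling the steps, we take $\mu=1$, so that $\rho=1+\gamma$. Inner products and norms of random variables are those of $L^2$.

### Supplementary Proof 1: Upper bounds in Theorem 1

Fix a comparator $c=\mathbf w_\circ^\top x$ and put $\Delta(\mathbf w)=\mathbb E[R\,(y_c-c)]$.

**Lemma 1.** (Drift bound): If $\Delta\le A-BZ$ at every $\mathbf w$, where $A$ and $B>0$ are constants and $Z\ge0$, then the long-run value of $Z$ is at most $A/B$.

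*Proof.* Expanding the update gives

$$\mathbb E\|\mathbf w_{t+1}-\mathbf w_\circ\|^2\le\mathbb E\|\mathbf w_t-\mathbf w_\circ\|^2+2\eta_t\big(A-B\,\mathbb EZ(\mathbf w_t)\big)+O(\eta_t^2).$$

Sum over $t\le T$ and divide by $2B\sum_{t\le T}\eta_t$. ∎

In each case below, the bound follows by applying Lemma 1 and taking the infimum over $c$.

**Squared loss.** Put $r=y-y_s$, $\nu=y_s-y_c$, and $v=y-c$. Then $R=r+\rho\nu$ and $y_c-c=v-r-\nu$. Since $\nu$ is a function of $h$, we have $\langle r,\nu\rangle=0$. For every real $\lambda$, completing the square in $\nu$ gives

$$\begin{aligned}\Delta&=\langle r,v\rangle-\|r\|^2+\rho\big(\langle\nu,v-\lambda r\rangle-\|\nu\|^2\big)\\&\le\langle r,v\rangle-\|r\|^2+\tfrac{\rho}{4}\|v-\lambda r\|^2.\end{aligned}\tag{S1}$$

If $\rho\le2$, take $\lambda=1$ and bound $\rho/4$ by $1/2$. This gives $\Delta\le\frac12\|v\|^2-\frac12\|r\|^2$, so $\Gamma\le1$. If $\rho>2$, take $\lambda=2/\rho$. This gives $\Delta\le\frac\rho4\|v\|^2-(1-1/\rho)\|r\|^2$, so $\Gamma\le\rho^2/(4(\rho-1))$.

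**Pinball loss.** Write $\varphi(a)=\psi(a)a$. This function is convex and subadditive, and $\varphi(-a)\le\omega\varphi(a)$. By convexity, the label term contributes at most $\mathcal L(c)-\mathcal L(y_c)$ to $\Delta$. Also, $\mathcal L(y_c)\ge\mathcal L(y_s)$ by Assumption 2.

For $\gamma\ge0$, use

$$\psi(y_s-y_c)(y_c-c)\le\varphi(y_s-c)-\varphi(y_s-y_c)\le\omega\varphi(y-y_s)+\varphi(y-c).$$

It follows that $\Delta\le\rho\,\mathcal L(c)-(1-\omega\gamma)\mathcal L(y_s)$.

For $\gamma\le0$, use

$$\psi(y_s-y_c)(c-y_c)\le\varphi(c-y_c)\le\omega\varphi(y-c)+\varphi(y-y_c).$$

It follows that $\Delta\le(1-\omega\gamma)\mathcal L(c)-\rho\,\mathcal L(y_s)$.

**Residual feedback.** Here $\mathbb E[R\mid h]=0$, so convexity gives

$$\mathbb E[R(y_c-c)\mid h]=\mathbb E[R(y_s-c)\mid h]\le\mathbb E[\ell(y,c)-\ell(y,y_s)\mid h].$$

Where the logit $y_s$ is infinite, both $R$ and $\ell(y,y_s)$ vanish, and the inequality between the outer terms still holds. Hence $\Delta\le\mathcal L(c)-\mathcal L(y_s)$. This is the calibration argument used for the Isotron [18, 19].

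**Cross-entropy.** For $0\le\rho\le1$, the signal $R=\rho(y-\sigma(y_c))+(1-\rho)(y-\sigma(y_s))$ is a convex combination of local training and residual feedback. Each satisfies $\Delta\le\mathcal L(c)-\mathcal L(y_s)$, so $\Gamma\le1$. ∎

### Supplementary Proof 2: Construction of stable equilibria

Let $x=(x_1,x_2,1)$, $\mathbf w=(w_1,z)$ with $z=(w_2,b)$, and $h=y_c$. A *template* is a distribution made of at least two, and finitely many, cells whose $x_2$-supports are disjoint compact intervals or points. Each cell is of one of two types, and at least one is mixed.

- A *pure* cell has constant $x_1$ and a constant label.
- A *mixed* cell consists of two labelled atoms with equal $x_2$ and different $x_1$.

Let $\bar y$ be the best constant forecast on each cell, expressed as a probability for cross-entropy. We assume it is unique, and write $\bar{\mathcal L}$ for its expected loss.

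For $0<\theta<1$, compute $\mathbb E[Rx]$ with $y_c=w_2x_2+b$ and with a teacher that outputs $y$ with probability $\theta$ and $\bar y$ otherwise. Denote the first coordinate by $F(\theta,z)$ and the other two by $H(\theta,z)$. Subscripts $\theta$ and $z$ denote derivatives.

**Lemma 2.** (Stable equilibrium): Let $\rho>0$. Suppose that $F=0$ and $H=0$ at a point $(\theta,z)$ where $w_2>0$, $F_\theta\ne0$, $H_z$ is negative definite, and either $H_\theta=0$ or $F_z=0$. For the pinball loss, suppose also that $y_c\notin\{y,\bar y\}$ on every atom, and that every nonatomic cell has $x_1=0$, uniform $x_2$, and $y_c=y$ at an interior point. Then arbitrarily small perturbations of $x_2$ admit runs satisfying Assumptions 1–3 with long-run loss at least $(1-\theta)\bar{\mathcal L}-o(1)$.

*Proof.* In each mixed cell, add $\varepsilon dU$ to $x_2$. Here $d$ is the distance between the cell's two values of $x_1$, and $U$ is independent and uniform on $[-\frac12,\frac12]$. Choose $\iota=\pm1$ with $\iota F_\theta<0$, and use $(\theta,z)$ as coordinates through $w_1=\iota\varepsilon\theta w_2$.

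For small $\varepsilon$, the upload identifies the cell. Within a mixed cell, it maps the two atoms to intervals of equal length that overlap in a fraction $1-\theta$. The ideal server outputs $\bar y$ on the overlap and the true label elsewhere. Its loss is therefore $(1-\theta)\bar{\mathcal L}$.

The mean update $(F^\varepsilon,H^\varepsilon)$ extends smoothly to $\varepsilon=0$, where it equals $(F,H)$. Indeed, the mixed cells contribute integrals of smooth functions over $U$-intervals whose endpoints are affine in $\theta$. For the pinball loss, the signs on atoms are locally constant, and the crossing points in nonatomic cells are smooth in $z$. The derivative of $(F,H)$ has determinant $F_\theta\det H_z\ne0$. The implicit function theorem thus gives a zero within $O(\varepsilon)$ of the given point.

To prove stability, we separate time scales as in ref. 20. In our coordinates, the mean flow is

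$$\dot\theta=(\iota F^\varepsilon/\varepsilon-\theta H_1^\varepsilon)/w_2,\qquad\dot z=H^\varepsilon.$$

Its Jacobian $J$ at the zero has first row $\iota(F_\theta,F_z)/(\varepsilon w_2)+O(1)$ and remaining rows $(H_\theta,H_z)+O(\varepsilon)$. Hence

$$\varepsilon\det(\zeta I-J)\longrightarrow-(\iota F_\theta/w_2)\det(\zeta I-H_z).$$

Two eigenvalues tend to those of $H_z$. The trace shows that the third tends to $-\infty$. All three have negative real part for small $\varepsilon$.

Fix such an $\varepsilon$. Lyapunov's equation gives a positive definite quadratic function $V$ of $\mathbf w$, centred at the equilibrium, and positive constants $a,C,V_0$ such that

$$\mathbb E[V_{t+1}\mid\mathbf w_t]\le V_t-a\eta_tV_t+C\eta_t^2\quad\text{whenever }V_t\le V_0.$$

Stop the process when $V_t$ first exceeds $V_0$. The stopped version of $V_t+C\sum_{j\ge t}\eta_j^2$ is a nonnegative supermartingale, so stopping has probability at most $(V_1+C\sum\eta_t^2)/V_0$. This is arbitrarily small for a nearby start and small steps. If stopping never occurs, then $V_t$ converges and $\sum\eta_tV_t<\infty$ almost surely [21], so $V_t\to0$. The loss is nonnegative and continuous near the equilibrium, and Fatou's lemma gives the claimed bound.

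It remains to check the moment condition in Assumption 3. For pinball and cross-entropy losses, $Rx$ is bounded. For the squared loss, $x$, $y$, and $y_s$ are bounded and $\mathbb Exx^\top$ is positive definite. With small steps, this gives $\mathbb E\|\mathbf w_{t+1}\|^2\le(1-a'\eta_t)\mathbb E\|\mathbf w_t\|^2+C'\eta_t$ for positive constants $a',C'$. The second moments are therefore bounded. ∎

For squared and cross-entropy losses, the hypotheses simplify. Take $z=(1,0)$ and put $r=y-\bar y$. Put $\nu=\bar y-x_2$ for the squared loss and $\nu=\bar y-\sigma(x_2)$ for cross-entropy. Averaged over the teacher's two outputs, the signal is $(1+\gamma\theta)r+\rho\nu$. Since $r$ has mean zero on each cell, $H_\theta=0$. Also, $H_z$ is negative definite and $F_\theta=\gamma\langle r,x_1\rangle$. Lemma 2 therefore applies whenever $\gamma\langle r,x_1\rangle\ne0$ and

$$\langle\nu,1\rangle=\langle\nu,x_2\rangle=0,\qquad(1+\gamma\theta)\langle r,x_1\rangle+\rho\langle\nu,x_1\rangle=0.\tag{S2}$$

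### Supplementary Proof 3: Lower bounds in Theorem 1

Nonconstant labels independent of $x$ show that $\Gamma\ge1$ in every case. It remains to treat the entries of Table 1 that exceed one.

**Squared loss with $\rho>2$.** Take three equally likely cells, with $x_2=(-3,0,3)$, mean labels $(-4,2,2)$, and mean values of $x_1$ equal to $(-2,-2,4)$. Then $\nu=(-1,2,-1)$ is orthogonal to $1$ and $x_2$, and $\langle\nu,x_1\rangle=-2$.

Keep the outer cells pure. Split the middle cell equally into atoms with $y=2\pm d$ and $x_1=-2\pm(1-2/\rho)d$. Then $\langle r,x_1\rangle=(1-2/\rho)\|r\|^2$, and for each $\theta$ we can choose $d$ to satisfy (S2). As $\theta\to0$,

$$\|r\|^2\to\frac{2\rho^2}{\rho-2},\qquad\|y-x_1\|^2=8+\frac4{\rho^2}\|r\|^2\to\frac{8(\rho-1)}{\rho-2}.$$

Since $x_1$ is a forecast available to the meter, $\Gamma\ge\rho^2/(4(\rho-1))$.

**Cross-entropy with $\gamma>0$.** Fix $\theta\in(0,1)$. Since $1+\gamma\theta<\rho$, we can choose $k>1$ with $\rho(\sigma(k)-\frac12)>\frac12(1+\gamma\theta)$. For small $q>0$ and a parameter $\xi>0$, take the following cells.

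- A mixed cell of mass $q$ lies at $x_2=k$. Its equally likely atoms are $(x_1,y)=(1,1)$ and $(-\xi,0)$.
- Two pure cells lie at $x_2=k\pm1$, with $(x_1,y)=(\xi,1)$. Their masses are $q(\sigma(k)-\frac12)/[2(1-\sigma(k\pm1))]$.
- A mixed cell at $x_2=0$ holds the remaining mass. Its equally likely atoms are $(\xi,1)$ and $(-\xi,0)$.

These masses give the orthogonality conditions in (S2). The left side of the last condition is affine in $\xi$. At $\xi=0$, it equals

$$\tfrac q2\left[\tfrac12(1+\gamma\theta)-\rho\big(\sigma(k)-\tfrac12\big)\right]<0.$$

Its slope is positive, because on every atom with $x_1=\pm\xi$ the mean signal has the sign of $x_1$. It therefore vanishes at some $\xi>0$.

The sign of $x_1$ separates the labels, so $\langle r,x_1\rangle>0$ and $\mathcal L^*=0$, also after perturbing $x_2$. Letting $q\to0$ and then $\theta\to0$ gives $(1-\theta)\bar{\mathcal L}\to\log2$.

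**Pinball loss.** If $\gamma=-1$, take $y=x_1$ uniform on $[0,1]$ and start from $h=y_c\equiv-1$. Then $R=0$ at every step, while $\mathcal L(y_s)>0=\mathcal L^*$.

Now let $\gamma>-1$ and $\gamma\ne0$. Negating labels and forecasts exchanges $\tau$ and $1-\tau$, so we may assume $\tau\ge\frac12$. Fix a small $\xi>0$ and numbers $d,d'\ge\xi$. Take two mixed cells with the following atoms.

| $x_2$ | $x_1$ | $y$ | Mass |
|---|---|---|---|
| $0$ | $1$ | $-d$ | $q$ |
| $0$ | $0$ | $\xi$ | $2\omega q$ |
| $1$ | $1$ | $1+d'$ | $q'$ |
| $1$ | $0$ | $1+\xi$ | $2\omega q'$ |

In each cell, the atom with $x_1=0$ holds a fraction greater than $\tau$ of the mass. Hence $\bar y=x_2+\xi$ on both.

Divide the remaining mass equally between two pure cells with $x_1=0$, $y=\pm2$, and $x_2$ uniform on an interval of length $\xi$ centred at $\pm2$. Consider those $z$ for which $y_c$ crosses the label inside both intervals. Parametrize them by the fractions $\pi_\pm\in(0,1)$ of the intervals on which $y_c>y$. For such $z$, we have $w_2>0$ and $|y_c-x_2|<\xi/2$ on $[0,1]$. This fixes all signs on the atoms, and gives

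$$F=\rho\tau q'-(1-\tau)q\,D(\theta),\qquad D(\theta)=1-\omega\gamma+\frac{\gamma\theta}{1-\tau},$$

$$H=\frac\rho2\sum_\pm(\tau-\pi_\pm)(\pm2,1)+O(\xi+q+q').$$

The function $H$ is smooth in $(\pi_\pm,\xi,q,q')$. By the implicit function theorem, it has a zero with $\pi_\pm$ near $\tau$ for all small $\xi,q,q'$. The matrix $-H_z$ is a positive combination of the matrices $(x_2,1)^\top(x_2,1)$ at the two crossing points, so it is positive definite. Also, $F_z=0$ and $F_\theta=-\gamma q\ne0$.

Thus Lemma 2 applies for any $\theta$ with $D(\theta)>0$, once we choose small masses with

$$\frac{\tau q'}{(1-\tau)q}=\frac{D(\theta)}\rho.$$

For $\gamma>0$, take $(d,d')=(1,\xi)$. Then $\bar{\mathcal L}\ge(1-\tau)q$ and $\mathcal L(x_2-x_1)=\tau q'+O(\xi)$. Letting $\xi\to0$ yields $\Gamma\ge(1-\theta)\rho/D(\theta)$. If $\gamma<1/\omega$, let $\theta\to0$ to obtain $\rho/(1-\omega\gamma)$. Otherwise, let $\theta$ decrease to the root $\tau-(1-\tau)/\gamma\in[0,1)$ of $D$ to obtain $\Gamma=\infty$.

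For $\gamma<0$, take $(d,d')=(\xi,1)$. Then $\bar{\mathcal L}\ge\tau q'(1-\xi)$ and $\mathcal L(x_2+x_1)=(1-\tau)q+O(\xi)$. Letting $\xi\to0$ and then $\theta\to0$ yields $\Gamma\ge(1-\omega\gamma)/\rho$. ∎

### Supplementary Proof 4: Theorem 2

Put $\kappa=(1+\alpha)/2$ and $\delta=(1-\alpha)/2$. Then $\kappa+\delta=1$ and $K=4\kappa/\delta^2$.

**Upper bound.** The noise $y-g(u)$ is orthogonal to functions of $x$. Hence (S1) holds with $r=g(u)-y_s$ and $v=g(u)-c$. Choose $c=\kappa u+b$ with $\mathbb Ev=0$. Since $v$ is a $\delta$-Lipschitz function of $u$, we have $\|v\|^2\le\delta^2\operatorname{Var}(u)$.

Both $g(u)$ and $u-g(u)$ are nondecreasing in $u$. As in the Isotron analysis [18], this gives

$$\delta\|r\|^2-\langle r,v\rangle=\kappa\,\mathbb E\operatorname{Cov}\big(g(u),\,u-g(u)\mid h\big)\ge0.$$

Take $\lambda=\delta$ in (S1). The coefficient of $\langle r,v\rangle$ is $1-\rho\delta/2$, which is nonnegative in the stated range. Therefore

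$$\Delta\le\frac{\rho\delta^2}4\operatorname{Var}(u)-\Big(\kappa+\frac{\rho\delta^2}4\Big)\|r\|^2.$$

Lemma 1 gives the upper bound in (4), which also settles $\rho=0$.

**Lower bound.** Let $\rho>0$, $u=x_1$, and $y=g(u)=\max\{u,\alpha u\}$. Set $a=(\kappa^2-\alpha^2)/(1-\alpha^2)\in(0,1)$. Take three cells of masses $pa$, $p(1-a)$, and $1-p$, with cell means $\bar u=(1,-1,0)$ and $\bar y=(1,-\alpha,0)$. The last two cells are pure. The first has atoms $u=0$ and $u=d>1$, weighted to have mean one. Then

$$\langle r,x_1\rangle=\|r\|^2=pa(d-1),\qquad\operatorname{Var}(u)=\operatorname{Var}(\bar u)+\|r\|^2.$$

Let $\tilde u$ be the increasing affine function of $\bar u$ with the same mean and variance as $\bar y$. Set $x_2=(\bar y+\tilde u)/2$, which takes three distinct values. Then $\nu=(\bar y-\tilde u)/2$ is orthogonal to $1$ and $x_2$, and

$$G:=-\langle\nu,x_1\rangle=\tfrac12\left(\sqrt{\operatorname{Var}(\bar y)\operatorname{Var}(\bar u)}-\operatorname{Cov}(\bar y,\bar u)\right).$$

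As $p\to0$, we have $\operatorname{Var}(\bar u)\sim p$, $\operatorname{Var}(\bar y)\sim p\kappa^2$, and $\operatorname{Cov}(\bar y,\bar u)\sim p(\kappa-\delta^2/(2\kappa))$. Hence $G/\operatorname{Var}(\bar u)\to1/K$.

Choose $d$ so that $\|r\|^2=\rho G/(1+\gamma\theta)$, which completes (S2). If $\gamma\ne0$, Lemma 2 applies, and

$$\frac{(1-\theta)\|r\|^2}{\operatorname{Var}(u)}\longrightarrow\frac\rho{\rho+K}\qquad(p,\theta\to0).$$

If $\gamma=0$, the meter performs least squares, and (S2) says that the solution for the template is $(0,1,0)$. The perturbation in Lemma 2 changes the normal equations only through $\mathbb Ex_2^2$, by $O(\varepsilon^2)$. The new solution thus has $w_1=O(\varepsilon^2)$, and the server separates only a fraction $|w_1|/(\varepsilon w_2)=O(\varepsilon)$ of the mixed cell. The Jacobian of the mean update is $-\mathbb Exx^\top$, so the convergence argument of Lemma 2 applies and gives the same limit. ∎

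### Supplementary Proof 5: Theorem 3

At $\varepsilon=0$, the base value solves (5), and both residuals have conditional mean zero given $x$. Second derivatives of the networks therefore drop out of the linearization. Since $f_a=f_p$ at the base value, a change of $\mathbf w_e$ has the same first-order effect $e\in\mathcal T_e$ on both forecasts.

Write the first-order changes of $y_c$ and $y_s$ as $e+a$ and $e+p$, with $a\in\mathcal T_a$ and $p\in\mathcal T_p$. Put $r=v-e-p$ and $\nu=p-a$. The linearized equations are

$$r\perp\mathcal T_p,\qquad r+\rho\nu\perp\mathcal T_e+\mathcal T_a.$$

Let $Q$ and $P$ be the orthogonal projections onto $\mathcal T_p^\perp$ and $\mathcal T_p\cap\mathcal T_a^\perp$. Since $\mathcal T_a\subset\mathcal T_p$ and $\rho>0$, the equations are equivalent to

$$r=Q(v-e),\qquad\nu=P(v-e),\qquad(Q+\rho P)(v-e)\perp\mathcal T_e.\tag{S3}$$

The quadratic form of $Q+\rho P$ is positive definite on $\mathcal T_e$, because $\mathcal T_e\cap\mathcal T_a=\{0\}$. Thus (S3) determines $e$, $p$, and $a$. By linear independence, it also determines the parameter changes. The implicit function theorem gives a unique nearby equilibrium, with squared error $\varepsilon^2\|Q(v-e)\|^2+o(\varepsilon^2)$.

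Choose a basis $(e_j)$ of $\mathcal T_e$ that is orthonormal for the form of $P+Q$ and diagonalizes the form of $P$. Put $k_j=\|Pe_j\|^2$, so that $\|Qe_j\|^2=1-k_j$. Let $e_*\in\mathcal T_e$ minimize $\|Q(v-e_*)\|$. The minimum is $\operatorname{dist}(v,\mathcal T_e+\mathcal T_p)$, and $Q(v-e_*)\perp\mathcal T_e$.

Put $b_j=\langle P(v-e_*),e_j\rangle$ and write $e=e_*+\sum_jz_je_j$. Then (S3) gives

$$(1-k_j+\rho k_j)z_j=\rho b_j,\qquad\|Q(v-e)\|^2=\|Q(v-e_*)\|^2+\sum_j(1-k_j)z_j^2.$$

This proves (6). Terms with $k_j=1$ vanish. For $k_j<1$, the function $\rho/(1-k_j+\rho k_j)$ increases strictly from zero, which proves the remaining claims. ∎

**Example.** Let $x_1$ be uniform on $[-1,1]$ and $x_2=x_1^2+\zeta$, where $\zeta$ is bounded, centred, independent of $x_1$, and has the same variance as $x_1^2$. Take a linear extractor with base output $h=x_1$, an auxiliary regressor that adds a bias, and a server that fits a quadratic in $h$. For $v=x_1^2$, equation (6) gives

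$$\mathcal E(\rho)=\operatorname{Var}(x_1^2)\,\frac{\rho^2}{(1+\rho)^2}.$$

The main model can represent this load exactly. Equal weights nevertheless multiply the leading-order error of local training by $16/9$.
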